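# Multiple testing of local maxima by prominence for general signals and noise in 1D

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwartzman, Gavrilov and Adler showed that testing the heights of the local maxima of smoothed data asymptotically controls the family-wise error rate and the false discovery rate. Their theory requires strong unimodal peaks on a zero baseline in stationary ergodic Gaussian noise. It is shown here that these assumptions can be dropped if height is replaced by prominence. Both error rates are then controlled on a segment of any length and for every continuous signal, with repeated detections of one peak counted as errors. The noise may be non-Gaussian and nonstationary, as long as the smoothed noise and its derivative have known second-moment bounds. In stationary Gaussian noise of standard deviation $\sigma$, nearly all of $J$ peaks on a segment of length $L$ are found once their prominence passes $2\sigma\sqrt{2\log(L/J)}$, and no method can lower this boundary in general. For well-separated peaks in white noise, a version with several kernels attains the exact asymptotic minimax risk without knowing the number, widths or shapes of the peaks.

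## 1. Introduction

A list of detected peaks is usually read as a claim that each entry marks a separate rise and fall of the underlying signal. The height of a local maximum does not by itself support this claim. On an elevated baseline, or on top of one broad peak, every ripple of the noise is high. This paper develops a multiple testing procedure for local maxima whose error guarantee concerns the rise and fall itself.

The starting point is the STEM algorithm of Schwartzman, Gavrilov and Adler (2011), hereafter SGA. It smooths the data, converts the heights of the local maxima into $p$-values, and applies the Bonferroni or Benjamini–Hochberg (BH) procedure. Theorems 4–6 of SGA give asymptotic control of the family-wise error rate (FWER) and the false discovery rate (FDR), with power tending to one. They assume smooth stationary ergodic Gaussian noise and $J$ nonoverlapping unimodal peaks with compact supports. The length $L$ of the segment must tend to infinity, $J/L$ must have a positive limit, and the squared amplitudes must grow faster than $\log L$. SGA point out that their notion of a false positive breaks down for signals spread over the whole domain, the situation considered by Chumbley et al. (2010). They also leave open how to adapt the bandwidth to each peak.

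Later work extended the asymptotic theory to random fields [Cheng and Schwartzman (2017)] and to the sphere [Cheng et al. (2020)]. Mor Waknin and Shkolnisky (2026) treat known templates in images, allow sparse configurations, and determine the order of the signal strength needed under asymptotic FDR control. These results retain Gaussian noise and a region free of signal. Green and Taylor (2025) give asymptotic post-selection inference for peaks of high curvature in Gaussian noise.

A separate literature infers the modes of a general function from simultaneous confidence statements. It includes multiscale tests [Dümbgen and Spokoiny (2001), Dümbgen and Walther (2008)] and methods based on persistence [Fasy et al. (2014), Bauer et al. (2017)]. Their guarantees are of the family-wise type. Multiscale FDR control has been developed for change points by Li, Munk and Sieling (2016) and Davis and Walther (2026).

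Our procedure keeps the outline of STEM:

1. *Kernel smoothing.*
2. *Candidate peaks:* find the local maxima and their prominences, that is, how far the data descend on both sides before rising higher.
3. *Critical values:* compute them from the expected number of large swings of the noise.
4. *Multiple testing:* apply a single-step or step-up threshold to the prominences.

The reason for using prominence is a deterministic inequality. Whatever the signal, the number of false peaks of prominence at least $u$ is at most the number of disjoint intervals over which the noise changes by at least $u$. Calibration under pure noise is therefore valid for all signals at once. This gives nonasymptotic control of FWER and FDR (Theorem 3). It also yields the conclusions of SGA under their own error definitions. For FDR and the corresponding power, neither Gaussianity, stationarity, ergodicity nor any relation between amplitude and $L$ is needed (Corollary 5).

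We then determine what this generality costs. For unrestricted signals the sharp boundary is $2\sigma\sqrt{2\log(L/J)}$ (Theorem 6). For well-separated peaks on a zero baseline there is asymptotically no cost, even when their widths and shapes are unknown and unequal (Theorem 9). This settles the bandwidth adaptation question of SGA for such peaks in white noise.

Several ingredients are borrowed. Prominence is essentially zero-dimensional persistence, and the FWER statement is a variant of the usual stability argument [Cohen-Steiner, Edelsbrunner and Harer (2007)]. The step-up constants are a case of the reshaping of Benjamini and Yekutieli (2001) and Blanchard and Roquain (2008). Expected counts of noise events were used for FDR by Siegmund, Zhang and Yakir (2011). The risk in Theorem 9 has the form found for independent sequences by Abraham, Castillo and Roquain (2024), and the lower bounds use the truncated second moment method of Ingster (1997).

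## 2. Theory

### 2.1. The model

Let $y(t)=\mu(t)+z(t)$. Let $w_\gamma\ge0$ be a unimodal kernel with unit integral, supported in $[-\gamma,\gamma]$. Convolution with $w_\gamma$ gives

$$y_\gamma(t)=\mu_\gamma(t)+z_\gamma(t),\qquad t\in U=[-L/2,L/2],$$

where $y$ is observed far enough beyond $U$ for this to be defined. Throughout, *unimodal* means nondecreasing and then nonincreasing, with either part possibly absent.

A *swing of size $u$* is an interval $[s,s']\subset U$ with $|z_\gamma(s')-z_\gamma(s)|\ge u$. Let $N_\gamma(u)$ be the largest number of such swings with disjoint interiors. Error control requires only the following condition.

**(C1)** The function $\mu_\gamma$ and the paths of $z_\gamma$ are continuous. Moreover, $\mathrm E N_\gamma(u)\le\Lambda_\gamma(u)$ for all $u>0$, where $\Lambda_\gamma$ is a known continuous function that decreases strictly from $\infty$ to $0$.

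The optimality results use the *white noise model*, in which $z$ is standard Gaussian white noise and the kernel is Lipschitz. Then $z_\gamma$ is stationary and Gaussian with absolutely continuous paths. The standard deviations of $z_\gamma(t)$ and $\dot z_\gamma(t)$ are $\|w_\gamma\|$ and $\|\dot w_\gamma\|$, where $\|\cdot\|$ is the $L^2$ norm. We write $\phi$ and $\Phi$ for the standard normal density and cdf.

### 2.2. The STEP algorithm

For $u>0$, let $\tilde T(u)$ be the set of points $t$ for which there are $l<t<r$ in $U$ such that

- $y_\gamma(l)=y_\gamma(r)=y_\gamma(t)-u$, and $y_\gamma>y_\gamma(t)-u$ on $(l,r)$;
- $t$ is the leftmost maximizer of $y_\gamma$ on $[l,r]$.

These are the local maxima with *prominence* at least $u$. The interval $(l,r)$ is unique and is called the *base* of $t$ at depth $u$. Put $R(u)=\#\tilde T(u)$. With $m=\lceil L\rceil$, define the nondecreasing sequence

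$$\beta_k=\frac{k\wedge m}{2\,[1+\log\{m/(k\wedge m)\}]^2},\qquad k\ge1. \tag{1}$$

**Algorithm 1 (STEP: Smoothing and TEsting of Prominences).** Fix $\alpha\in(0,1)$.

1. *Kernel smoothing:* compute $y_\gamma$ on $U$.
2. *Candidate peaks:* find its local maxima and their prominences.
3. *Critical values:* set $u_{\rm Bon}=\Lambda_\gamma^{-1}(\alpha)$ and $u_k=\Lambda_\gamma^{-1}(\alpha\beta_k)$.
4. *Multiple testing:* for FWER, report $\tilde T(u_{\rm Bon})$. For FDR, let $\hat k=\max\{k:R(u_k)\ge k\}$ and report $\tilde T(\tilde u)$, where $\tilde u=u_{\hat k}$. If there is no such $k$, report nothing.

The index $\hat k$ is finite because $u_k$ is constant for $k\ge m$ and each $R(u)$ is finite (Lemma 10).

### 2.3. Critical values

The function $\Lambda_\gamma$ takes the place of the Palm distribution in SGA. It can be computed from two of the three moments used there.

**Proposition 2.** *Let $z_\gamma$ have absolutely continuous paths, and let $\sigma_\gamma$ and $\lambda_{2,\gamma}$ be positive constants.*

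*(1) If $\mathrm Ez_\gamma(t)^2\le\sigma_\gamma^2$ and $\mathrm E\dot z_\gamma(t)^2\le\lambda_{2,\gamma}$ for almost every $t$, one may take*

$$\Lambda_\gamma(u)=4L\sigma_\gamma\sqrt{\lambda_{2,\gamma}}\,/\,u^2. \tag{2}$$

*(2) If $z_\gamma$ is a zero-mean stationary Gaussian process with exactly these moments, one may take*

$$\Lambda_\gamma(u)=\frac{2L\sqrt{\lambda_{2,\gamma}}}{\pi\sigma_\gamma}\sum_{i=0}^\infty\exp\Big\{-\frac{(2i+1)^2u^2}{8\sigma_\gamma^2}\Big\}. \tag{3}$$

By *Gaussian noise* we mean the setting of part (2), with the algorithm calibrated by (3). This includes the white noise model. Since $(2/\pi)\sum_{i\ge0}e^{-2i(i+1)}<1$, the function (3) satisfies

$$\Lambda_\gamma(u)\le \frac{L\sqrt{\lambda_{2,\gamma}}}{\sigma_\gamma}\,e^{-u^2/(8\sigma_\gamma^2)},\qquad u\ge2\sigma_\gamma. \tag{4}$$

### 2.4. Error definitions

A point $t\in\tilde T(u)$ with base $(l,r)$ is a *true discovery* if

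$$\mu_\gamma(t)>\max\{\mu_\gamma(l),\mu_\gamma(r)\}, \tag{5}$$

and a *false discovery* otherwise. With $V(u)$ the number of false discoveries, define

$$\mathrm{FWER}(u)=\mathrm P\{V(u)\ge1\},\qquad \mathrm{FDR}(u)=\mathrm E\Big[\frac{V(u)}{R(u)\vee1}\Big].$$

The base of a true discovery contains a local maximum of $\mu_\gamma$. Bases are disjoint (Lemma 10), so between two true discoveries $\mu_\gamma$ has a strict fall followed by a strict rise. Hence *an interval on which $\mu_\gamma$ is unimodal contains at most one true discovery*.

If $\mu_\gamma\ge0$, every reported point where $\mu_\gamma$ vanishes is false. Definition (5) therefore penalizes both detections in the smoothed null region and duplicates. It remains meaningful when there is no null region.

### 2.5. Strong control of FWER and FDR

**Theorem 3.** *Under (C1), for every $L$ and every signal, Algorithm 1 satisfies*

$$\mathrm{FWER}(u_{\rm Bon})\le\alpha,\qquad \mathrm{FDR}(\tilde u)\le\alpha.$$

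The proof is given in Section 4.2. The peaks may be weak, may overlap, and may sit on an unknown baseline. The height-based algorithm has no such property. If $\mu_\gamma$ is a large constant, it reports essentially every local maximum, although the signal has no peak.

### 2.6. Power

Let $\mathcal M(J,a)$ be the class of signals, together with target sets $S_1,\dots,S_J$, with the following property. There are disjoint open intervals $I_j\subset U$ and points $\tau_j\in S_j\subset I_j$ such that

$$\mu_\gamma(s)\le\mu_\gamma(\tau_j)-a\qquad\text{for all }s\in\bar I_j\setminus S_j. \tag{6}$$

Thus each of $J$ peaks drops by at least $a>0$ on both sides, and the signal is otherwise unrestricted. Peak $j$ is *missed* if no reported point lies in $S_j$. As in SGA, $\mathrm{Power}=1-\mathrm EM/J$, where $M$ is the number of missed peaks. Set $\Lambda_\gamma(u)=\infty$ for $u\le0$.

**Theorem 4.** *Under (C1), for every member of $\mathcal M(J,a)$,*

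$$\mathrm{Power}(u_{\rm Bon})\ge1-\frac{\Lambda_\gamma(a-u_{\rm Bon})}{J},\qquad 
\mathrm{Power}(\tilde u)\ge1-\frac{2\Lambda_\gamma(a-u_{\lceil J/2\rceil})}{J}.$$

Now consider the signal model of SGA, $\mu=\sum_{j\le J}a_jh_j$ with $a_j>0$. Here $h_j\ge0$ has support $S_j$. The smoothed shapes $h_{j,\gamma}$ are unimodal and are positive exactly on disjoint open intervals $I_j$, with $S_j\subset I_j\subset U$.

Assume that the maximum of $h_{j,\gamma}$ exceeds its supremum outside $S_j$ by a fixed $\delta>0$. This uniformity condition holds, for example, for finitely many shapes, each with a unique mode interior to its support. Then (6) holds with $a=\delta\min_ja_j$. Write $\mathrm{FWER}^\circ$ and $\mathrm{FDR}^\circ$ for the error rates of SGA, in which a reported point is false when it lies outside $\bigcup_jS_j$.

**Corollary 5.** *In this model, under (C1),*

$$\mathrm{FWER}^\circ(u_{\rm Bon})\le\alpha+\Lambda_\gamma(a-u_{\rm Bon}),\qquad 
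\mathrm{FDR}^\circ(\tilde u)\le\alpha+\frac{4\Lambda_\gamma(a-u_{\lceil J/2\rceil})}{J}. \tag{7}$$

*In particular, let $L\to\infty$ with $\alpha$, $\sigma_\gamma$ and $\lambda_{2,\gamma}$ fixed.*

*(1) Under the moment bounds of Proposition 2(1) and calibration (2), if $\liminf J/L>0$ and $a\to\infty$ at any rate, then*

$$\mathrm{FDR}^\circ(\tilde u)\le\alpha+O(a^{-2}),\qquad \mathrm{Power}(\tilde u)=1-O(a^{-2}).$$

*(2) For Gaussian noise and any $J$, if $a-4\sigma_\gamma\sqrt{2\log L}\to\infty$, then $\limsup\mathrm{FWER}^\circ(u_{\rm Bon})\le\alpha$, and all peaks are found with probability tending to one.*

The proofs are given in Section 4.3. The noise and growth conditions of SGA imply those of both parts.

For comparison, in one dimension the remainders in Cheng and Schwartzman (2017, Theorems 3 and 5 of the arXiv version) are $O(a^{-1}+L^{-1/4})$ for FDR and $O(a^{-2}+L^{-1/2})$ for power. They assume Gaussian noise and $(\log L)/a^2\to0$. For Gaussian noise, (4) makes the remainders in part (1) exponentially small in $a^2$.

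### 2.7. Detection boundary

A *rule* is any measurable, possibly randomized, map from the unsmoothed data to a finite set of $R$ points. For lower bounds we score rules leniently. Let $H$ be the least number of intervals into which $U$ can be cut so that $\mu_\gamma$ is unimodal on each, and set

$$\mathrm{FDR}_*=\mathrm E\Big[\frac{(R-H)_+}{R\vee1}\Big].$$

Any FDR that allows at most one true discovery per unimodal piece is at least $\mathrm{FDR}_*$. This includes the FDR of Section 2.4.

**Theorem 6.** *Fix the kernel, the noise law and $\alpha$. Let $L/J\to\infty$ and put $c=\sqrt{2\log(L/J)}$.*

*(1) For Gaussian noise, if $a/\sigma_\gamma-2c\to+\infty$, then $\mathrm{Power}(\tilde u)\to1$ uniformly over $\mathcal M(J,a)$.*

*(2) In the white noise model, if $a/\sigma_\gamma-2c\to-\infty$, then every sequence of rules satisfies*

$$\liminf\ \sup_{\mathcal M(J,a)}\,[\mathrm{FDR}_*+1-\mathrm{Power}]\ge1.$$

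The proof is given in Section 4.4. Below the boundary, a rule with FDR at most $\alpha$ has worst-case power at most $\alpha+o(1)$, even if it knows $J$ and $a$. Algorithm 1 reaches the boundary knowing neither.

### 2.8. Optimal smoothing kernel

SGA argue informally that the kernel should match the peak. When peaks differ, no single kernel does so. Let $\mathcal W$ be a finite family of kernels, with $w$ supported in $[-\gamma_w,\gamma_w]$. We now use the subscript $w$ in place of $\gamma$.

**Algorithm 7 (adaptive STEP).**

1. Set $u_{w,k}=\Lambda_w^{-1}(\alpha\beta_k/|\mathcal W|)$.
2. A *candidate of order $k$* is a pair $(w,t)$ with $t\in\tilde T_w(u_{w,k})$. If its base is $(l,r)$, its *extended base* is $(l-\gamma_w,r+\gamma_w)$.
3. Let $R_k$ be the largest number of candidates of order $k$ with disjoint extended bases.
4. For $\hat k=\max\{k:R_k\ge k\}$, report such a family of size $R_{\hat k}$. If there is no such $k$, report nothing.

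Step 3 is solved by choosing intervals greedily in order of their right endpoints. A discovery $(w,t)$ is true if (5) holds for $\mu_w$.

**Theorem 8.** *If (C1) holds for each $w\in\mathcal W$, then Algorithm 7 has $\mathrm{FDR}\le\alpha$. Moreover, if $(w,t)$ and $(w',t')$ are true discoveries with $t<t'$, then the unsmoothed signal $\mu$ is not unimodal on $[t-\gamma_w,\,t'+\gamma_{w'}]$.*

To study power, fix $K\ge1$ and $\kappa\in(0,1)$, let $L\to\infty$, and assume the following.

**(C2)** The white noise model holds, with

$$\mu=\sum_{j=1}^J\mu_j,\qquad \mu_j(t)=a_jh_j\Big(\frac{t-\tau_j}{b_j}\Big),\qquad a_j>0.$$

Each $h_j\ge0$ is unimodal and $K$-Lipschitz, vanishes outside $[-1,1]$, and has maximum 1. The widths satisfy $1\le b_j\le\bar b$, where $\bar b$ is known and $J\bar b\le L^{1-\kappa}$. The centers $\tau_j\in U$ are at distance at least $\Delta=L/(J\log L)$ from each other and from the ends of $U$.

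Take as targets $S_j=[\tau_j-3\bar b,\tau_j+3\bar b]$, and define

$$\theta_j=\|\mu_j\|,\qquad c_j=\sqrt{2\log\frac{L}{Jb_j}},\qquad \Pi=\frac1J\sum_{j=1}^J\Phi(\theta_j-c_j).$$

Here $\theta_j$ is the signal-to-noise ratio of the matched filter for peak $j$.

Let $q=\lceil(\log L)^{1/3}\rceil$. Let $\mathcal W$ consist of the kernels proportional to $v(s/\gamma)$, where $\gamma\in\{1,2,4,\dots\}$ and $\gamma<2\bar b$. The shape $v$ ranges over the nonzero unimodal functions that vanish outside $(-1,1)$, take values in $\{0,1/q,\dots,1\}$ at the multiples of $1/q$, and are linear in between. Then

$$\log|\mathcal W|=O(q\log q+\log\log L)=o(\sqrt{\log L}). \tag{8}$$

**Theorem 9.** *The following hold uniformly under (C2).*

*(1) If $\log(1/\alpha)=o(\sqrt{\log L})$, then Algorithm 7 has $\mathrm{Power}\ge\Pi-\alpha-o(1)$.*

*(2) For any rule, even one that knows $J$ and all $a_j,b_j,h_j$, there are centers satisfying (C2) for which $\mathrm{Power}\le\Pi+\mathrm{FDR}_*+o(1)$. Here $\mathrm{FDR}_*$ is computed with $H=J$.*

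The proofs are given in Section 4.5. The minimax value of $\mathrm{FDR}_*+1-\mathrm{Power}$ over the unknown centers is therefore $1-\Pi+o(1)$. Algorithm 7 attains it with $\alpha=1/\log L$, and by Theorem 8 it remains valid for signals outside (C2).

The factor 2 of Theorem 6 disappears because the noise supplies half of the required prominence. On each side of an isolated peak, the standardized noise descends to about $-c_j$, so a height of $c_j$ gives a prominence of $2c_j$. Bauer et al. (2017) asked whether persistence detects a narrow spike as efficiently as thresholding the maximum. The case $J=1$ gives a positive answer to the continuous-time counterpart of their question.

## 3. Discussion

Prominence ties each false discovery to its own swing of the noise. This makes it unnecessary to prove that the number of tests concentrates, or that each true peak produces exactly one local maximum. Those were the two steps for which SGA needed ergodicity and strong signals.

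The guarantees have limits. They concern the modified algorithm and require a known bound $\Lambda_\gamma$. The constants (1) are more conservative than those of BH, since they protect against arbitrary dependence. When the baseline is known to be zero and the peaks are tightly clustered, testing heights may be more powerful, and Theorem 9 does not cover that case. Finite-sample power has not been studied numerically here.

The argument is also one-dimensional. In the plane, one fluctuation of the noise can be crossed by many disjoint paths, so swings would have to be counted differently.

## 4. Technical details

### 4.1. Supporting results

**Lemma 10.** *For continuous $\mu_\gamma$ and $z_\gamma$ and every $u>0$:*

*(1) The bases of distinct points of $\tilde T(u)$ are disjoint, and $\tilde T(u)$ is finite.*

*(2) Let $l_0<\tau<r_0$ be points of $U$ with $y_\gamma(\tau)\ge\max\{y_\gamma(l_0),y_\gamma(r_0)\}+u$. Then the leftmost maximizer of $y_\gamma$ on $[l_0,r_0]$ belongs to $\tilde T(u)$, and its base lies in $(l_0,r_0)$. In particular, $\tilde T(u)\subset\tilde T(u')$ for $0<u'<u$.*

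*(3) $V(u)\le N_\gamma(u)$.*

*Proof.* (1) The base of $t$ is the connected component of $\{y_\gamma>y_\gamma(t)-u\}$ that contains $t$. Suppose the bases of $t$ and $t'$ meet, with $y_\gamma(t)\le y_\gamma(t')$. Then the base of $t'$ is contained in that of $t$, so $y_\gamma(t')\le y_\gamma(t)$. The heights are therefore equal, and so are the bases. Both points are the leftmost maximizer on this base, so $t=t'$. By uniform continuity the lengths of the bases are bounded below, which gives finiteness.

(2) Let $t$ be the leftmost maximizer. At both endpoints $y_\gamma\le y_\gamma(t)-u$. Take for $l$ and $r$ the nearest points to the left and right of $t$ at which $y_\gamma=y_\gamma(t)-u$. For the last assertion, apply this with depth $u'$ to the base of a point of $\tilde T(u)$.

(3) If $t$ is false, then $\mu_\gamma(t)\le\mu_\gamma(s)$ for an endpoint $s$ of its base. Hence

$$z_\gamma(t)-z_\gamma(s)=u-[\mu_\gamma(t)-\mu_\gamma(s)]\ge u.$$

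The interval between $s$ and $t$ is a swing of size $u$. By part (1), these swings have disjoint interiors. ∎

*Proof of Proposition 2.* Let $g\ge0$ be continuous, with $\int_x^{x+u}g\ge1$ for every $x$. On a swing $[s,s']$ of size $u$, the chain rule gives

$$1\le\Big|\int_{z_\gamma(s)}^{z_\gamma(s')}g(x)\,dx\Big|\le\int_s^{s'}g(z_\gamma(t))\,|\dot z_\gamma(t)|\,dt.$$

Summing over swings and taking expectations,

$$\mathrm EN_\gamma(u)\le\int_U\mathrm E\big[g(z_\gamma(t))\,|\dot z_\gamma(t)|\big]\,dt. \tag{9}$$

For part (1), take $g(x)=4|x|/u^2$ and apply the Cauchy–Schwarz inequality.

For part (2), $z_\gamma(t)$ and $\dot z_\gamma(t)$ are independent, and $\mathrm E|\dot z_\gamma(t)|=\sqrt{2\lambda_{2,\gamma}/\pi}$. Take

$$g(x)=\sum_{i\in\mathbb Z}\psi_\varepsilon\big(x-(i+\tfrac12)u\big),$$

where $\psi_\varepsilon$ is a continuous probability density supported in $[-\varepsilon,\varepsilon]$. This $g$ has period $u$ and integral 1 over each period. As $\varepsilon\to0$, dominated convergence gives

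$$\mathrm Eg(z_\gamma(t))\to\sigma_\gamma^{-1}\sum_{i\in\mathbb Z}\phi\big((i+\tfrac12)u/\sigma_\gamma\big).$$

Substitution in (9) yields (3). ∎

### 4.2. Strong control of FWER and FDR

**Lemma 11.** *Under (C1), $\mathrm E\sup_{k\ge1}N_\gamma(u_k)/k\le\alpha$.*

*Proof.* The sequence $N_\gamma(u_i)$ is nondecreasing, and $1/k=\sum_{i\ge k}1/[i(i+1)]$. Hence, for every $k$,

$$\frac{N_\gamma(u_k)}k\le\sum_{i\ge1}\frac{N_\gamma(u_i)}{i(i+1)}.$$

The expectation of the right side is at most $\alpha\sum_i\beta_i/[i(i+1)]$. By (1),

$$\sum_{i\ge1}\frac{\beta_i}{i(i+1)}=\frac12+\frac12\sum_{i<m}\frac1{(i+1)[1+\log(m/i)]^2}\le\frac12+\frac12\int_1^m\frac{dx}{x[1+\log(m/x)]^2}\le1.\qquad∎$$

*Proof of Theorem 3.* By Lemma 10(3) and Markov's inequality,

$$\mathrm{FWER}(u_{\rm Bon})\le\mathrm EN_\gamma(u_{\rm Bon})\le\alpha.$$

If the step-up rule reports anything, then $R(\tilde u)\ge\hat k$. Its false discovery proportion is then at most $N_\gamma(u_{\hat k})/\hat k$, and Lemma 11 applies. ∎

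### 4.3. Power

*Proof of Theorem 4.* Let $M(u)$ be the number of targets that do not meet $\tilde T(u)$. Let $u<a$, and suppose the range of $z_\gamma$ on $\bar I_j$ (its maximum minus its minimum) is less than $a-u$. By (6), $y_\gamma(s)<y_\gamma(\tau_j)-u$ for all $s\in\bar I_j\setminus S_j$, including both endpoints. The leftmost maximizer on $\bar I_j$ therefore lies in $S_j$, and it belongs to $\tilde T(u)$ by Lemma 10(2).

Each missed peak thus has a swing of size $a-u$ in its interval, so

$$M(u)\le N_\gamma(a-u). \tag{10}$$

This proves the first bound.

Now let $k=\lceil J/2\rceil$, and let $M$ refer to the step-up rule. If $J-M(u_k)\ge k$, then $\hat k\ge k$. All of $\tilde T(u_k)$ is then reported, so $M\le M(u_k)$. Otherwise $M(u_k)>J/2$. In both cases

$$M\le2M(u_k), \tag{11}$$

and (10) gives the second bound. ∎

*Proof of Corollary 5.* A true discovery has $\mu_\gamma(t)>0$, so it lies in some $I_j$. Each $I_j$ contains at most one, by unimodality. Hence $R\le V+J$. At least $J-M$ reported points lie in $\bigcup_jS_j$, so the number $V^\circ$ outside this set satisfies

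$$V^\circ\le R-(J-M)\le V+M.$$

It follows that $\mathrm P(V^\circ\ge1)\le\mathrm P(V\ge1)+\mathrm EM$. It also follows that

$$\frac{V^\circ}{R\vee1}\le\frac V{R\vee1}+\frac{2M}J.$$

Indeed, this is trivial if $M\ge J/2$, and otherwise $R>J/2$. Theorems 3 and 4 now give (7).

In part (1), $\beta_{\lceil J/2\rceil}/L$ is bounded away from zero, so $u_{\lceil J/2\rceil}$ is bounded. By (2), $\Lambda_\gamma(a-u_{\lceil J/2\rceil})/J=O(a^{-2})$.

In part (2), inequality (4) gives $u_{\rm Bon}\le2\sigma_\gamma\sqrt{2\log L}+o(1)$. A second use of (4) gives $\mathrm EM\le\Lambda_\gamma(a-u_{\rm Bon})\to0$. ∎

### 4.4. Detection boundary

Let $d_{\rm TV}$ denote total variation distance.

**Lemma 12.** *Let $f_1,\dots,f_n$ have nonoverlapping supports and common norm $\theta>0$. Let $Q_0$ be the law of white noise. Let $Q$ be the law of white noise plus one $f_i$ chosen uniformly at random. Then, for every $x>0$,*

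$$d_{\rm TV}(Q,Q_0)\le\Phi(\theta-x)+\big(e^{x^2/2}/n\big)^{1/2}.$$

*Proof.* Under $Q_0$, the variables $X_i=\theta^{-1}\int f_iy$ are independent standard normal. The likelihood ratio is the average $\bar\ell$ of $\ell_i=\exp(\theta X_i-\theta^2/2)$. Put $\ell_i'=\ell_i\mathbf 1(X_i\le x)$, with average $\bar\ell'$. Then

$$\mathrm E_0(\ell_i-\ell_i')=\Phi(\theta-x),\qquad \mathrm E_0\ell_i'\le1,\qquad \ell_i'\le e^{x^2/2}.$$

The last two facts give $\operatorname{var}_0\bar\ell'\le e^{x^2/2}/n$. Therefore

$$d_{\rm TV}(Q,Q_0)=\mathrm E_0(\bar\ell-1)_+\le\Phi(\theta-x)+\mathrm E_0|\bar\ell'-\mathrm E_0\bar\ell'|\le\Phi(\theta-x)+\big(e^{x^2/2}/n\big)^{1/2}.\qquad∎$$

Both lower bounds use a prior of the following form. Cut $U$ into $J$ equal *cells*, and cut the middle half of each cell into $G$ disjoint *blocks* of length $L/(2GJ)$. Independently for each cell $j$, choose a block $g_j$ uniformly. Then draw a signal component and a target $S_j$, both contained in that block.

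Let $d_j$ be an upper bound, valid for every $g$, on the total variation distance between the law of the data in cell $j$ given $g_j=g$ and the law of white noise on that cell.

**Lemma 13.** *Suppose $H\le3J$ for every signal drawn from the prior. Then every rule satisfies, on average over the prior,*

$$\mathrm{Power}-\mathrm{FDR}_*\le\frac1J\sum_{j=1}^Jd_j+4G^{-1/3}.$$

*Proof.* Put $D=G^{1/3}$. Let $A_j$ be the set of blocks of cell $j$ that contain a reported point, so that $\sum_j|A_j|\le R$. Peak $j$ can be found only if $g_j\in A_j$.

If $R>DJ$, then $(R-H)_+/R\ge1-3/D$. If $R\le DJ$, then at most $J/D$ cells have $|A_j|>D^2$. In either case

$$1-\frac MJ\le\frac{(R-H)_+}{R\vee1}+\frac3D+\frac1J\sum_j\mathbf 1\big(g_j\in A_j,\ |A_j|\le D^2\big). \tag{12}$$

Let $\mathrm P_{j,0}$ be the law of the data when the component in cell $j$ is deleted. The data outside that cell are independent of $g_j$ and of the data inside it. Hence

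$$\mathrm P\big(g_j\in A_j,\ |A_j|\le D^2\big)\le d_j+\frac1G\sum_{g=1}^G\mathrm P_{j,0}\big(g\in A_j,\ |A_j|\le D^2\big)\le d_j+\frac{D^2}G.$$

Since $D^2/G=1/D$, taking expectations in (12) finishes the proof. ∎

*Proof of Theorem 6.* (1) Let $k=\lceil J/2\rceil$. By (1) and (4),

$$u_k^2/(8\sigma_\gamma^2)\le\log(L/J)+O\big(\log\log(L/J)\big).$$

Thus $u_k\le2\sigma_\gamma c+o(1)$, and $a-u_k\to\infty$.

Suppose that $z_\gamma(s)-z_\gamma(\tau_j)\le a-u_k$ at both endpoints $s$ of $I_j$. By (6) and Lemma 10(2), the leftmost maximizer of $y_\gamma$ on $\bar I_j$ belongs to $\tilde T(u_k)$. If, in addition, the range of $z_\gamma$ on $\bar I_j$ is less than $a$, then (6) places this maximizer in $S_j$.

Each difference $z_\gamma(s)-z_\gamma(\tau_j)$ is centered normal with standard deviation at most $2\sigma_\gamma$. At most $N_\gamma(a)$ of the intervals have range $a$ or more. Therefore

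$$\frac{\mathrm EM(u_k)}J\le2\Phi\Big(-\frac{a-u_k}{2\sigma_\gamma}\Big)+\frac{\Lambda_\gamma(a)}J.$$

The first term tends to zero. So does the second, by (4) and $a/(2\sigma_\gamma)-c\to\infty$. Now apply (11).

(2) Fix $G$ and put $\theta=a/(2\sigma_\gamma)$, so that $\theta-c\to-\infty$. Each third of a block contains $n=\lfloor L/(24GJ\gamma)\rfloor$ nonoverlapping slots of length $4\gamma$. For a slot with center $\tau$, let

$$f_\tau(s)=\theta\,w_\gamma(\tau-s)/\sigma_\gamma.$$

Then $\|f_\tau\|=\theta$. The function $w_\gamma*f_\tau$ vanishes outside the slot and equals $a/2$ at $\tau$.

This function is also unimodal about $\tau$. To see this, write $w_\gamma$ as an integral of the indicators of its superlevel sets, which are nested intervals. The overlap of two nested intervals is nonincreasing as one of them is shifted in either direction.

In block $g_j$, choose one slot uniformly and independently from each third. Call their centers $l_j<\tau_j<r_j$. Use the component $f_{\tau_j}-f_{l_j}-f_{r_j}$ and the target $S_j=I_j=(l_j,r_j)$. The resulting signal belongs to $\mathcal M(J,a)$. Cutting $U$ at the points $l_j$ and $r_j$ shows that $H\le2J+1\le3J$.

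Total variation distance is subadditive over independent factors. Lemma 12 with $x=c-1$ therefore allows

$$d_j=3\Phi(\theta-c+1)+3\big(e^{(c-1)^2/2}/n\big)^{1/2}.$$

This tends to zero because $n\sim e^{c^2/2}/(24G\gamma)$. By Lemma 13, the lower limit in the theorem is at least $1-4G^{-1/3}$. Let $G\to\infty$. ∎

### 4.5. Optimal smoothing kernel

*Proof of Theorem 8.* By Lemma 10(3), the false discovery proportion is at most $\sum_w\sup_kN_w(u_{w,k})/k$. Lemma 11, applied at level $\alpha/|\mathcal W|$ to each term, gives $\mathrm{FDR}\le\alpha$.

Let the two true discoveries have bases $(l,r)$ and $(l',r')$. Since $\mu_w(t)>\mu_w(r)$ and $w\ge0$, there is $|s|\le\gamma_w$ with $\mu(t-s)>\mu(r-s)$. Likewise there is $|s'|\le\gamma_{w'}$ with $\mu(l'-s')<\mu(t'-s')$. The extended bases are disjoint, so $r-s\le l'-s'$. Thus $\mu$ has a strict fall followed by a strict rise in the stated interval. ∎

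*Proof of Theorem 9.* Below, $C$ denotes constants depending only on $K$, and all limits are uniform under (C2). Note that

$$\sqrt{2\kappa\log L}\le c_j\le\sqrt{2\log L},\qquad \Delta/\bar b\to\infty. \tag{13}$$

(1) *Choice of kernel.* Let $\gamma_j$ be the power of 2 in $[b_j,2b_j)$, and put $f_j(s)=h_j(-s\gamma_j/b_j)$. This function is unimodal and $2K$-Lipschitz, has maximum 1, and vanishes outside $(-1,1)$. In particular, $\|f_j\|^2\ge1/(3K)$.

Round its values at the multiples of $1/q$ down to multiples of $1/q$, and interpolate linearly. The result $v_j$ is unimodal, has slopes at most $2K+1$ in absolute value, and satisfies $\sup|v_j-f_j|\le(2K+1)/q$. For large $L$, the kernel $w=w_j$ proportional to $v_j(\cdot/\gamma_j)$ belongs to $\mathcal W$, and

$$\sqrt{\lambda_{2,w}}/\sigma_w\le C/b_j. \tag{14}$$

The sine of the $L^2$ angle between $v_j$ and $f_j$ is at most $C/q$, and the cosine is nonnegative. Hence $y_w(\tau_j)/\sigma_w$ is normal with variance 1 and mean $\theta_j'\ge\theta_j(1-C/q^2)$. If $\theta_j\le3\sqrt{\log L}$, then $\theta_j'\ge\theta_j-o(1)$. Otherwise $\theta_j'-c_j\to\infty$. In both cases

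$$\Phi(\theta_j'-c_j)\ge\Phi(\theta_j-c_j)-o(1). \tag{15}$$

*Critical values.* Let $k=\lceil J/\log L\rceil$. By (1), (4), (8), (14) and the assumption on $\alpha$,

$$\big(u_{w,k}/(2\sigma_w)\big)^2\le c_j^2+o(\sqrt{\log L}).$$

Fix $\varepsilon\in(0,1)$. By (13), for large $L$,

$$u_{w,k}/\sigma_w\le2c_j+2\varepsilon. \tag{16}$$

*Minima beside the peak.* Consider the points $\tau_j\pm2i\gamma_j$ for $1\le i\le n_j=\lfloor\Delta/(8\gamma_j)\rfloor$. For large $L$, their kernel windows overlap neither each other nor the support of $\mu$. The values of $y_w/\sigma_w$ at these points are therefore independent standard normal.

We have $n_j\ge e^{c_j^2/2}/(32\log L)$ and, for large $L$, $\Phi(-c_j+\varepsilon)\ge\phi(c_j-\varepsilon)/(2c_j)$. By (13),

$$n_j\Phi(-c_j+\varepsilon)\ge\frac{e^{\varepsilon c_j}}{Cc_j\log L}\to\infty.$$

So, with probability tending to one, each side of $\tau_j$ has one of these points at which $y_w/\sigma_w\le-c_j+\varepsilon$. Let $E_j$ be the event that this happens and that $y_w(\tau_j)/\sigma_w\ge c_j+3\varepsilon$. By (15),

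$$\mathrm P(E_j)\ge\Phi(\theta_j-c_j)-3\varepsilon-o(1). \tag{17}$$

*Counting discoveries.* On $E_j$, inequality (16) and Lemma 10(2) give, for every $k'\ge k$, a candidate of order $k'$ whose extended base lies in $(\tau_j-\Delta/2,\tau_j+\Delta/2)$. These intervals are disjoint for different $j$.

Let $Z=\sum_j\mathbf 1(E_j)$, and let $F$ be the false discovery proportion. If $Z\ge k$, then $R_Z\ge Z$, so the number of reported points satisfies $R\ge\hat k\ge Z$. If $Z<k$, then $Z<J/\log L$. In either case, the number of true discoveries satisfies

$$R(1-F)\ge Z-JF-J/\log L. \tag{18}$$

A true discovery $(w,t)$ has $\mu_w(t)>0$, so $t$ lies in some target $S_j$. For large $L$, the signal is unimodal on $[\tau_j-5\bar b,\tau_j+5\bar b]$. By Theorem 8, each target then contains at most one true discovery. Hence $J-M\ge R(1-F)$.

Taking expectations in (18) and using (17) and $\mathrm EF\le\alpha$, we obtain

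$$\mathrm{Power}\ge\Pi-\alpha-3\varepsilon-o(1).$$

Since $\varepsilon$ is arbitrary, part (1) follows.

(2) Fix $G$ and $\varepsilon\in(0,1)$, and use a prior of the form in Section 4.4. The middle half of block $g_j$ contains $n_j=\lfloor L/(8GJb_j)\rfloor$ nonoverlapping slots of length $2b_j$. Center $\mu_j$ at one of them, chosen uniformly. For large $L$, the centers satisfy (C2) and each target lies in its block.

Since $n_j\sim e^{c_j^2/2}/(8G)$, Lemma 12 with $x=c_j-\varepsilon$ allows

$$d_j=\Phi(\theta_j-c_j+\varepsilon)+o(1)\le\Phi(\theta_j-c_j)+\varepsilon+o(1).$$

By Lemma 13, some choice of centers has

$$\mathrm{Power}-\mathrm{FDR}_*\le\Pi+\varepsilon+4G^{-1/3}+o(1).$$

Let $\varepsilon\to0$ and $G\to\infty$. ∎
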